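# A Nonexpansive Mapping with Uniform Weights for Infinitely Many Equilibrium Problems and Strict Pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $W$-mapping merges a sequence of nonexpansive mappings into one, but under the usual assumption on its parameters the $k$-th mapping has an exponentially small weight. We show that the weights need not decay. Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a closed convex subset of a real Hilbert space, with a common fixed point. From one evaluation of each $T_k$ we construct a nonexpansive mapping $V$ such that
$$\|Vx-p\|^2\le\|x-p\|^2-\tfrac1{25}\sup_k\|x-T_kx\|^2$$
for every common fixed point $p$. In dimension at least two, a constant valid for any number of mappings cannot exceed $1/16$ for deterministic, translation-invariant rules that evaluate each mapping once in a fixed order and always preserve nonexpansiveness. For metric projections we obtain the constant $1/4$, which is optimal among incremental rules. As an application, we give a strongly convergent algorithm for countably many equilibrium problems and strict pseudo-contractions with a common solution.

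**Key–Words:** $W$-mapping; Common fixed point; System of equilibrium problems; Strict pseudo-contraction; Doob's inequality.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Given countably many bifunctions $F_i:C\times C\to\mathbb R$, the system of equilibrium problems studied by Combettes and Hirstoaga [1] asks for a point $x\in C$ with
$$F_i(x,y)\ge0\quad\text{for all } y\in C\text{ and all } i. \tag{1}$$
We write $EP(F_i)$ for the solution set of the $i$-th problem. Following [2], we call $S:C\to C$ a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

Under standard assumptions, both kinds of constraint can be written as fixed point equations for nonexpansive mappings $T_k:C\to C$. In 2001, Shimoji and Takahashi [3] merged such a sequence by setting
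$$U_{n,n+1}=I,\qquad U_{n,k}=t_kT_kU_{n,k+1}+(1-t_k)I,\qquad W_n=U_{n,1}. \tag{2}$$

**Theorem 1** [3] *Suppose that $0<t_k\le b<1$ and $\bigcap_kF(T_k)\neq\emptyset$. Then $Wx=\lim_nW_nx$ exists for every $x\in C$, the mapping $W$ is nonexpansive, and $F(W)=\bigcap_kF(T_k)$.*

Building on work of He, Liu and Cho [4], Duan and Zhao [5] studied the scheme
$$\begin{cases}u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)W_nu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)y_n.\end{cases}\tag{3}$$
It merges finitely many equilibrium resolvents by a product, and infinitely many relaxed strict pseudo-contractions by $W_n$. This raises the question of how much of each constraint survives the merging.

We say that a mapping $V$ *gives the weight* $\lambda_k$ to $T_k$ if
$$\|Vx-p\|^2\le\|x-p\|^2-\lambda_k\|x-T_kx\|^2\qquad\text{for all } x\in C,\ p\in\textstyle\bigcap_jF(T_j). \tag{4}$$
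Such inequalities turn the decrease of $\|x_n-p\|$ into bounds for the individual constraints.

For firmly nonexpansive mappings, estimates of Cegielski and Zalas [6] (see also [7, Facts 2.7 and 2.8]) yield the weights $\omega_k$ for a convex combination $\sum\omega_kT_k$. With the Cauchy–Schwarz inequality, they yield $1/k$ for a product $T_N\cdots T_1$. Barros, Guigues, Behling and Santos [8] use a decrease condition of this kind to obtain rates for Halpern's iteration. Recently, Sulaver [9] treated $W_n$ without the restriction $t_k\le b$.

**Theorem 2** [9, Theorem 3.1] *Let $0<t_k<1$. There are explicit positive numbers $\omega_1,\dots,\omega_n$, with sum at most $1$, such that for $x\in C$ and every common fixed point $p$,*
$$\|W_nx-p\|^2\le\|x-p\|^2-\tfrac14\sum_{k=1}^n\omega_k\|x-T_kx\|^2 .$$

In all these estimates the smallest weight tends to zero as the family grows. For Theorem 1 the loss is exponential. Indeed, if $T_k=-I$ and all the other mappings are the identity, then $W=(1-2t_1\cdots t_k)I$, and (4) forces $\lambda_k\le b^k$. For a finite family, an averaged step with the most violated constraint has a uniform weight; see [7, 10] for such remotest controls. However, the resulting mapping is in general discontinuous. We therefore ask:

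*Can one evaluation of each $T_k$ produce a nonexpansive mapping whose weights are bounded below, uniformly in $k$?*

We have not found this question in the literature. In this paper we answer it affirmatively.

- Theorem 10 gives an analogue of Theorem 1 in which every $T_k$ has weight $1/25$. Theorem 12 gives the weight $1/4$ for metric projections.
- Theorem 13 concerns rules that commute with translations and evaluate each mapping once, in a fixed order, in dimension at least two. If such rules always preserve nonexpansiveness, a uniform weight cannot exceed $1/16$. For incremental projection rules, defined in Section 3, it cannot exceed $1/4$.
- Theorem 15 gives a version of (3) for the full countable system (1). It has a best-iterate residual bound with no factor depending on the position of a constraint.

The construction lets the $T_k$ act in turn on a moving point. This point is tied to auxiliary points by constraints whose lengths grow when they are violated. The first auxiliary point produces the uniform weight, and the others force convergence.

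Several ingredients have precedents. The joint update of a centre and a radius resembles the streaming algorithm for enclosing balls of Zarrabi-Zadeh and Chan [11]. Dragging a point by successive projections goes back to Moreau [12]. The link between deterministic inequalities and Doob's inequality is the subject of [13]. The strong convergence argument in Theorem 15 follows the established method of [14, 15].

## 2 Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $d(x,D)=\|x-P_Dx\|$. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,z-y\rangle\le0$ for all $z\in D$.

**Lemma 3** [2] *If $S:C\to C$ is a $\kappa$-strict pseudo-contraction, then $S'=\kappa I+(1-\kappa)S$ is nonexpansive and $F(S')=F(S)$.*

Bifunctions are assumed to satisfy the following conditions for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

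(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4** [1, 16] *For $r>0$ and $u\in H$ there is exactly one point $v=T_r^Fu\in C$ such that $F(v,y)+\frac1r\langle y-v,v-u\rangle\ge0$ for all $y\in C$. The mapping $T^F_r$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

If $v=T_r^Fu$ and $0<s\le r$, the definition gives $v=T^F_s(v+\frac sr(u-v))$. Hence
$$\|v-T_s^Fv\|\le\|u-v\|. \tag{5}$$

**Lemma 5** [17] *Let $A:H\to H$ be $L$-Lipschitzian and $\eta$-strongly monotone. Let $0<\mu<2\eta/L^2$ and $\tau=\mu(\eta-\mu L^2/2)$. For $0<t<1$, the mapping $I-t\mu A$ has Lipschitz constant at most $1-t\tau$.*

**Lemma 6** [18] *Let $T:C\to C$ be nonexpansive. If $u_n\in C$ converges weakly to $q$ and $u_n-Tu_n\to0$, then $Tq=q$.*

**Lemma 7** [14] *Let $s_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

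**Lemma 8** [19] *Let $T:H\to H$ be nonexpansive, $p\in F(T)$ and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$. Then $\|x_n-Tx_n\|\le2\|x_0-p\|/(n+1)$.*

We now define the mappings that replace $W_n$. Put $a_0=16$ and $a_j=2^{-j}$ for $j\ge1$, so that $8+\sum_{j\ge0}a_j=25$. Let $\mathcal H$ be the Hilbert space of all $\xi=(w,\ell,z^0,z^1,\dots)$, with $w,z^j\in H$ and $\ell\in\mathbb R$, for which
$$\|\xi\|^2=8\|w\|^2+16\ell^2+\sum_{j\ge0}a_j\|z^j\|^2<\infty .$$
Let $\Pi_j$ be the metric projection of $\mathcal H$ onto the closed convex cone
$$K_j=\{\xi:\|w-z^j\|\le2^{-j}\ell\}.$$

**Lemma 9** *Let $\xi\notin K_j$ and $\ell\ge0$. Put*
$$\nu=\frac{w-z^j}{\|w-z^j\|},\qquad s=\frac{\|w-z^j\|-2^{-j}\ell}{1/8+1/a_j+4^{-j}/16}.$$
*Then $\Pi_j$ changes only $w$, $z^j$ and $\ell$, and their new values are*
$$w_+=w-\frac s8\nu,\qquad z^j_+=z^j+\frac s{a_j}\nu,\qquad \ell_+=\ell+\frac{2^{-j}s}{16}. \tag{6}$$
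*Both $w_+$ and $z_+^j$ lie on the segment $[w,z^j]$.*

**Proof:** Let $\xi_+$ be the point given by (6). The choice of $s$ gives $w_+-z_+^j=2^{-j}\ell_+\nu$. Since $\ell_+\ge0$, this proves that $\xi_+\in K_j$, and it also proves the last assertion. For $\tilde\xi\in K_j$,
$$\langle\xi-\xi_+,\tilde\xi\rangle=s\big(\langle\nu,\tilde w-\tilde z^j\rangle-2^{-j}\tilde\ell\big)\le0,$$
with equality when $\tilde\xi=\xi_+$. Hence $\xi_+=\Pi_j\xi$. ∎

For $j=0$ the denominator of $s$ is $1/4$. Thus, for every $\xi$ with $\ell\ge0$, whether or not $\xi\in K_0$, the projection $\Pi_0$ satisfies
$$\|z_+^0-z^0\|=\ell_+-\ell,\qquad\|w-z^0\|\le\ell+4(\ell_+-\ell). \tag{7}$$

Let $T_k:C\to C$ be nonexpansive, and fix integers $J_k\ge0$. Let $\widehat T_k$ replace the component $w$ by $T_kw$ and leave the other components unchanged. For $x\in C$ define
$$\begin{cases}\xi_0=(x,0,x,x,\dots),\\ \xi_k=(w_k,\ell_k,z_k^0,z_k^1,\dots)=\Pi_{J_k}\cdots\Pi_1\Pi_0\widehat T_k\,\xi_{k-1},\\ V_nx=\frac1{25}\Big(8w_n+\sum_{j\ge0}a_jz_n^j\Big).\end{cases}\tag{8}$$
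By Lemma 9, the vector components stay in $C$ and $\ell$ never decreases. Thus $V_n:C\to C$ is well defined. We write $\ell_n(x)$ to show the dependence on $x$. Since (6) preserves $8w+\sum a_jz^j$, we also have
$$V_nx=x+\frac8{25}\sum_{k=1}^n(T_kw_{k-1}-w_{k-1}). \tag{9}$$

## 3 Main results and their proofs

**Theorem 10** *Let $T_k:C\to C$, $k\ge1$, be nonexpansive, and define $V_n$ by (8).*

*(i) For all $x,x'\in C$,*
$$\|V_nx-V_nx'\|^2+\tfrac{16}{25}\big(\ell_n(x)-\ell_n(x')\big)^2\le\|x-x'\|^2.$$

*(ii) We have $\|x-V_nx\|\le2\ell_n(x)$ and $\max_{k\le n}\|x-T_kx\|\le4\ell_n(x)$. If $p$ is a common fixed point of $T_1,\dots,T_n$, then*
$$\|x-p\|^2-\|V_nx-p\|^2\ \ge\ \tfrac{16}{25}\ell_n(x)^2\ \ge\ \tfrac1{25}\max_{k\le n}\|x-T_kx\|^2. \tag{10}$$

*(iii) Suppose that $\mathcal F=\bigcap_kF(T_k)\ne\emptyset$ and $J_k\to\infty$. Then $V_nx$ converges strongly for every $x\in C$. The limit mapping $V:C\to C$ is nonexpansive, $F(V)=\mathcal F$, and*
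$$\|Vx-p\|^2\le\|x-p\|^2-\tfrac1{25}\sup_{k\ge1}\|x-T_kx\|^2,\qquad x\in C,\ p\in\mathcal F. \tag{11}$$

**Proof:** We proceed in five steps.

**Step 1.** Proof of (i).

The mappings $\widehat T_k$ and $\Pi_j$ are nonexpansive in the norm of $\mathcal H$. With primes marking the sequence started at $x'$, we get
$$\|\xi_n-\xi_n'\|^2\le\|\xi_0-\xi'_0\|^2=25\|x-x'\|^2.$$
By convexity of the squared norm, the left side is at least $25\|V_nx-V_nx'\|^2+16(\ell_n-\ell_n')^2$.

**Step 2.** At the start, and after each application of any $\Pi_j$ in (8),
$$\|z^0-x\|\le\ell,\qquad\|w-x\|\le2\ell,\qquad\|z^i-x\|\le2\ell\quad(i\ge1). \tag{12}$$

The point $z^0$ is moved only by $\Pi_0$. By (7), it moves by exactly the amount by which $\ell$ then increases. This proves the first bound.

The other two bounds follow by induction. After $\Pi_0$ we have $\|w-z^0\|\le\ell$, and hence $\|w-x\|\le2\ell$. Neither $\widehat T_k$ nor $\Pi_0$ moves $z^i$ for $i\ge1$. Finally, $\Pi_i$ with $i\ge1$ replaces $w$ and $z^i$ by points of $[w,z^i]$ and does not decrease $\ell$.

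**Step 3.** Proof of (ii).

The bound $\|x-V_nx\|\le2\ell_n$ follows from (12). Put $v=T_kw_{k-1}$, and let $\ell^*\le\ell_k$ be the value of $\ell$ just after $\Pi_0$ in step $k$. By (7) and (12),
$$\begin{aligned}\|T_kx-x\|&\le\|T_kx-v\|+\|v-z^0_{k-1}\|+\|z^0_{k-1}-x\|\\&\le2\ell_{k-1}+\big[\ell_{k-1}+4(\ell^*-\ell_{k-1})\big]+\ell_{k-1}=4\ell^*.\end{aligned}$$
For $k\le n$ this is at most $4\ell_n$. The state $(p,0,p,p,\dots)$ is fixed by every operation in the first $n$ steps, so $V_np=p$ and $\ell_n(p)=0$. Taking $x'=p$ in (i) gives (10).

**Step 4.** Under the hypotheses of (iii), the sequences $\{z_n^j\}_n$ and $\{w_n\}$ converge strongly.

By (10), $\ell_n$ increases to a finite limit $\ell_\infty$. By (6), each move of $z^j$ has length $2^{j+4}/a_j$ times the accompanying increase of $\ell$. The path of $z^j$ therefore has finite length, and $\{z_n^j\}_n$ converges.

For $i\ge1$, Lemma 9 and (12) show that one application of $\Pi_i$ moves $w$ by at most
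$$\frac s8\le\frac{a_i}8\|w-z^i\|\le2^{-i-1}\ell_\infty .$$
Fix $j$, and let $n$ be so large that $J_n\ge j$. Just after $\Pi_j$ in step $n$ we have $\|w-z^j\|\le2^{-j}\ell_\infty$. The remaining projections of that step do not move $z^j$. Hence
$$\|w_n-z_n^j\|\le2^{-j}\ell_\infty+\sum_{i>j}2^{-i-1}\ell_\infty=\tfrac32\,2^{-j}\ell_\infty .$$
It follows that $\limsup_{m,n\to\infty}\|w_n-w_m\|\le3\cdot2^{-j}\ell_\infty$. Since $j$ is arbitrary, $\{w_n\}$ is a Cauchy sequence.

**Step 5.** Proof of (iii).

We have $\|z_n^j-x\|\le2\ell_\infty$ and $\sum a_j<\infty$. By Step 4 and dominated convergence, $V_nx$ converges. Passing to the limit in (i) and (10) shows that $V$ is nonexpansive and satisfies (11). Clearly $\mathcal F\subset F(V)$, and (11) gives the reverse inclusion. ∎

For a finite family one may take $J_k\equiv0$. Then only two vectors and one number are updated during the pass.

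**Corollary 11** *Under the hypotheses of Theorem 10(iii), the following hold.*

*(a) If $x_0\in C$ and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Vx_n$, then*
$$\sup_k\|x_n-T_kx_n\|\le\frac{10\,d(x_0,\mathcal F)}{\sqrt{n+1}}.$$

*(b) If $d(x,\mathcal F)\le c\sup_k\|x-T_kx\|$ on $C$ for some $c>0$, then*
$$d(Vx,\mathcal F)^2\le\Big(1-\frac1{25c^2}\Big)d(x,\mathcal F)^2,\qquad x\in C.$$

*The same statements hold for $N$ mappings with a common fixed point and $V=V_N$.*

**Proof:** For (a), let $p=P_{\mathcal F}x_0$. By induction, $\|x_n-p\|\le\|x_0-p\|$. So (11) gives
$$\sup_k\|x_n-T_kx_n\|^2\le50\|x_n-Vx_n\|\,\|x_0-p\|.$$
Now apply Lemma 8 to $VP_C$. For (b), take $p=P_{\mathcal F}x$ in (11). In the finite case use (10) instead of (11). ∎

For projections the construction is simpler and the constant is better.

**Theorem 12** *Let $C_1,C_2,\dots$ be closed convex subsets of $H$ with a common point. For $x\in H$ put $w_0=x$, $\ell_0=0$ and*
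$$s_k=\tfrac12\max\{d(w_{k-1},C_k)-\ell_{k-1},\,0\},\qquad\ell_k=\ell_{k-1}+s_k .$$
*Obtain $w_k$ by moving $w_{k-1}$ the distance $s_k$ towards $P_{C_k}w_{k-1}$. Then the strong limit $Qx=\lim_kw_k$ exists, $Q$ is nonexpansive, and*
$$\|Qx-p\|^2\le\|x-p\|^2-\tfrac14\sup_kd(x,C_k)^2,\qquad p\in\textstyle\bigcap_kC_k .$$

**Proof:** We claim that $(w_k,\ell_k)$ is the projection of $(w_{k-1},\ell_{k-1})$, in the usual norm of $H\times\mathbb R$, onto the closed convex set
$$E_k=\{(w,\ell):d(w,C_k)\le\ell\}.$$
This is clear if $s_k=0$. Otherwise put $v=P_{C_k}w_{k-1}$ and $\nu=(w_{k-1}-v)/\|w_{k-1}-v\|$. Then $w_k-v=\ell_k\nu$, so $(w_k,\ell_k)\in E_k$. For $(w,\ell)\in E_k$ we have $\langle\nu,w-v\rangle\le\langle\nu,w-P_{C_k}w\rangle\le\ell$. Therefore
$$\langle w_{k-1}-w_k,w-w_k\rangle+(\ell_{k-1}-\ell_k)(\ell-\ell_k)=s_k\big(\langle\nu,w-v\rangle-\ell\big)\le0,$$
which proves the claim.

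Consequently $x\mapsto(w_n,\ell_n)$ is nonexpansive. Since $(p,0)$ belongs to every $E_k$,
$$\|w_n-p\|^2+\ell_n^2\le\|x-p\|^2. \tag{13}$$
The path $w_0,\dots,w_n$ has length $\ell_n$, which is bounded, so $w_n$ converges. Moreover,
$$d(x,C_k)\le\|x-w_k\|+d(w_k,C_k)\le2\ell_k.$$
Letting $n\to\infty$ in (13) completes the proof. ∎

We next bound the possible constants. A *one-pass rule of length $N$* consists of arbitrary functions $\phi_k:H^{k-1}\to H$, $1\le k\le N$, and $\psi:H^N\to H$. Given mappings $T_1,\dots,T_N:H\to H$, it defines $V$ by
$$u_k=x+\phi_k(d_1,\dots,d_{k-1}),\qquad d_k=T_ku_k-u_k,\qquad Vx=x+\psi(d_1,\dots,d_N).$$
This is the general deterministic procedure that commutes with translations and evaluates each mapping once, in a fixed order. No continuity is assumed.

We call the rule *admissible* if $V$ is nonexpansive whenever all the $T_k$ are, with or without a common fixed point. We call it *incremental* if $\psi=\sum_kc_k(d_1,\dots,d_k)\,d_k$ for some real-valued functions $c_k$. Products, convex combinations, $W_N$ (read in reverse order) and $V_N$ are admissible. The first $N$ steps of Theorem 12 form an incremental rule.

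**Theorem 13** *Let $\dim H\ge2$ and $\lambda>0$.*

*(a) Every admissible rule satisfies $\psi(d)=\psi(0)+\sum_kc_kd_k$ with constants $c_k\ge0$.*

*(b) Suppose that, for arbitrarily large $N$, some admissible rule of length $N$ gives the weight $\lambda$ to each member of every nonexpansive family with a common fixed point. Then $\lambda\le1/16$.*

*(c) Suppose that, for arbitrarily large $N$, some incremental rule of length $N$ gives the weight $\lambda$ to each member of every family of metric projections with a common fixed point. Then $\lambda\le1/4$.*

**Proof: Step 1.** Proof of (a).

Let $d,d'\in H^N$ differ only in the $k$-th entry, and put $h=d_k-d_k'\neq0$. Take any $e$ with $\langle e,h\rangle<0$, and choose $t>0$ so large that $\|te+h\|\le\|te\|$. Let $u'=\phi_k(d_1,\dots,d_{k-1})$. Define $T_jw=w+d_j$ for $j\ne k$, and
$$T_kw=u'+d_k'+\frac{\langle w-u',te\rangle}{\|te\|^2}(te+h).$$
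These mappings are nonexpansive. The rule produces the residuals $d$ at the point $te$, and the residuals $d'$ at the point $0$. Admissibility gives
$$\|te+\psi(d)-\psi(d')\|\le\|te\|,$$
so $\langle e,\psi(d)-\psi(d')\rangle\le0$. This holds for every $e$ with $\langle e,h\rangle<0$. Hence $\psi(d)-\psi(d')$ is a nonnegative multiple of $h$.

Fix all entries but the $k$-th, and let $g:H\to H$ be the resulting function. We have shown that $g(u)-g(v)=c(u,v)(u-v)$ for $u\ne v$, where $c(u,v)=c(v,u)\ge0$. For non-collinear $u,v,w$, the identity
$$c(u,v)(u-v)+c(v,w)(v-w)=c(u,w)(u-w)$$
forces the three coefficients to be equal. Collinear triples can be compared through a point off their line. Thus $c$ is a constant $c_k$, which could still depend on the other entries of $d$.

Now take the mixed second difference of $\psi$, with increments $h$ in entry $k$ and $h'\ne0$ in entry $j\ne k$. It equals $h$ times the change of $c_k$ caused by $h'$. It is also a multiple of $h'$. Choosing $h$ linearly independent of $h'$ shows that $c_k$ does not change. This proves (a).

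**Step 2.** A test family for (b) and (c).

In case (b), taking all $T_k=I$ and $p=x$ in (4) gives $\psi(0)=0$. So the rule is incremental by (a).

Let $e_1,e_2$ be orthonormal, $x=e_2$ and $p=0$. For $\varepsilon>0$ and real numbers $m_1,\dots,m_N$, put $n_k=e_1-\varepsilon m_ke_2$ and $C_k=n_k^\perp$. In case (b) take $T_k=2P_{C_k}-I$ and $\Lambda=4\lambda$. In case (c) take $T_k=P_{C_k}$ and $\Lambda=\lambda$.

Each $d_k$ is a multiple of $n_k$. Hence $Vx=x+\sum g_kn_k$, where the real number $g_k$ depends only on $\varepsilon,m_1,\dots,m_k$. By (4),
$$\Lambda\max_k\frac{\varepsilon^2m_k^2}{1+\varepsilon^2m_k^2}\le1-\|Vx\|^2\le2\varepsilon\sum_kg_km_k-\Big(\sum_kg_k\Big)^2. \tag{14}$$
Let $(m_k)$ now be a martingale taking finitely many values. Then $\mathbb E[g_km_k]=\mathbb E[g_km_N]$. With $G=\sum g_k$, the right side of (14) has expectation
$$\mathbb E[2\varepsilon Gm_N-G^2]\le\varepsilon^2\,\mathbb Em_N^2.$$
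Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain
$$\Lambda\,\mathbb E\max_km_k^2\le\mathbb Em_N^2. \tag{15}$$

**Step 3.** We show that $\Lambda\le1/4$.

This is the classical sharpness of Doob's $L^2$ inequality, and we include an example. Fix $q>1$ and let $m_1=1$. At each step, with probability $q^{-2}$, multiply the current value by $q$. Otherwise multiply it by $q/(q+1)$ and keep it constant from then on. This is a martingale, because $q^{-1}+(1-q^{-2})\frac q{q+1}=1$. With $B=(N-1)(1-q^{-2})$, we have
$$\mathbb E\max_km_k^2=B+1,\qquad\mathbb Em_N^2=B\Big(\frac q{q+1}\Big)^2+1 .$$
Insert these values in (15), let $N\to\infty$, and then let $q\downarrow1$. This proves (b) and (c). ∎

**Remark 14** The nonlinear choice of evaluation points in (8) is essential. Suppose that $\psi$ and the $\phi_k$ are linear combinations of the $d_j$ with fixed real coefficients, as for $W_N$ with any parameters. For the reflections in Step 2, induction gives $g_k=\varepsilon\chi_k(m_1,\dots,m_k)+O(\varepsilon^3)$ with linear forms $\chi_k$. Thus (14) yields
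$$4\lambda\max_k m_k^2\le2\sum\chi_km_k-\Big(\sum\chi_k\Big)^2.$$
Hence (15) holds whenever the $m_k$ are partial sums of orthogonal random variables. By Menshov's theorem [20], these can be chosen so that $\mathbb E\max_k m_k^2\ge c(\log N)^2\,\mathbb Em_N^2>0$, with an absolute constant $c>0$. So fixed coefficients admit no weight independent of $N$.

We return to the setting of (3). Let $f:H\to H$ be a contraction with coefficient $\rho\in(0,1)$. Let $A,\mu,\tau$ be as in Lemma 5, let $0<\gamma<\tau/\rho$, and put $\sigma=\tau-\gamma\rho$.

**Theorem 15** *For $i\ge1$, let $F_i$ satisfy (A1)–(A4), let $S_i:C\to C$ be a $\kappa_i$-strict pseudo-contraction, and put $S_i'=\kappa_iI+(1-\kappa_i)S_i$. Assume that*
$$\Omega=\bigcap_{i\ge1}\big(EP(F_i)\cap F(S_i)\big)\neq\emptyset.$$
*Let $G_n$ be the mapping $V_{2n}$ generated, with $J_k\equiv0$, by $T^{F_1}_{r_{1,n}},S_1',\dots,T^{F_n}_{r_{n,n}},S_n'$. Given $x_1\in H$, define*
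$$\begin{cases}u_n=P_Cx_n,\\ y_n=\beta_nx_n+(1-\beta_n)G_nu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)y_n,\end{cases}$$
*where*

*(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $0\le\beta_n\le\beta<1$;*

*(iii) $\inf_{n\ge i}r_{i,n}>0$ for each $i$.*

*Then $x_n$ converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle(\gamma f-\mu A)x^*,p-x^*\rangle\le0\qquad\text{for all } p\in\Omega. \tag{16}$$
*Moreover, put $R=\max\{\|x_1-x^*\|,\ \|(\gamma f-\mu A)x^*\|/\sigma\}$ and*
$$\varepsilon_n=\max_{i\le n}\max\big\{\|u_n-T^{F_i}_{r_{i,n}}u_n\|,\ (1-\kappa_i)\|u_n-S_iu_n\|\big\}.$$
*Then, for every $n\ge1$,*
$$\min_{n\le j<2n}\Big(\|x_j-u_j\|^2+\frac{\varepsilon_j^2}{25}\Big)\le\frac{R^2}{(1-\beta)n}\Big(1+4\sum_{j=n}^{2n-1}\alpha_j\Big). \tag{17}$$

**Proof:** The set $\Omega$ is closed and convex, and $\mu A-\gamma f$ is Lipschitzian and strongly monotone. So (16) has a unique solution. Put $h=(\gamma f-\mu A)x^*$ and $s_n=\|x_n-x^*\|^2$. Since $\eta\le L$, we have $\tau\le\frac12$ and $\tau+\mu L\le2$.

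**Step 1.** $\|x_n-x^*\|\le R$ for all $n$.

Let $\delta_n$ be the final value $\ell_{2n}(u_n)$ in the computation of $G_nu_n$, and put $\Delta_n=\|x_n-u_n\|^2+\frac{16}{25}\delta_n^2$. By Theorem 10(ii),
$$\varepsilon_n\le4\delta_n,\qquad\|u_n-G_nu_n\|\le2\delta_n. \tag{18}$$
By (10), the inequality $\|u_n-x^*\|^2\le s_n-\|x_n-u_n\|^2$ and convexity,
$$\|y_n-x^*\|^2\le s_n-(1-\beta)\Delta_n. \tag{19}$$
Write $x_{n+1}-x^*=g_n+\alpha_nh$, where
$$g_n=\alpha_n\gamma\big(f(x_n)-f(x^*)\big)+(I-\alpha_n\mu A)y_n-(I-\alpha_n\mu A)x^*.$$
Lemma 5 and (19) give $\|g_n\|\le(1-\sigma\alpha_n)\|x_n-x^*\|$. The claim follows by induction. We also obtain
$$s_{n+1}\le(1-\sigma\alpha_n)s_n+2\alpha_n\langle h,x_{n+1}-x^*\rangle. \tag{20}$$

**Step 2.** Proof of (17).

By Step 1,
$$\|x_{n+1}-y_n\|=\alpha_n\|\gamma f(x_n)-\mu Ay_n\|\le\alpha_n(\gamma\rho+\sigma+\mu L)R\le2\alpha_nR. \tag{21}$$
Thus $s_{n+1}\le\|y_n-x^*\|^2+4\alpha_nR^2$, and (19) gives
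$$(1-\beta)\Delta_n\le s_n-s_{n+1}+4\alpha_nR^2. \tag{22}$$
Summing (22) from $n$ to $2n-1$ and using (18), we get (17).

**Step 3.** $x_n\to x^*$.

Consider a subsequence of indices along which $\liminf(s_{n+1}-s_n)\ge0$. All limits in this step are taken along it. By (22), $\Delta_n\to0$. Hence $\varepsilon_n\to0$ and $x_{n+1}-u_n\to0$, by (18) and (21).

Let $q$ be a weak cluster point of $u_n$ along the subsequence, and fix $i$. Lemmas 3 and 6 give $q\in F(S_i)$. Put $v_n=T^{F_i}_{r_{i,n}}u_n$ and $r=\inf_{n\ge i}r_{i,n}$. Then $u_n-v_n\to0$, and (5) gives $v_n-T^{F_i}_rv_n\to0$. So $q\in EP(F_i)$ by Lemmas 4 and 6.

Thus every such $q$ lies in $\Omega$, and (16) yields $\limsup\langle h,x_{n+1}-x^*\rangle\le0$ along the subsequence. Lemma 7, applied to (20), completes the proof. ∎

**Remark 16** For $\alpha_n=1/(n+1)$, the right side of (17) is at most $5R^2/((1-\beta)n)$. Hence one of $u_n,\dots,u_{2n-1}$ has residuals $O(n^{-1/2})$, in the sense of $\varepsilon_j$, for the first $n$ constraints of both kinds simultaneously. Unlike the theorem in [5], Theorem 15 allows infinitely many bifunctions and needs no condition on $r_{i,n+1}-r_{i,n}$.

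## 4 Numerical result

The following variant of the coordinate model in [9] can be computed exactly.

**Example** Let $H=C=\ell^2$, with standard basis $\{e_k\}$, and let $S_kx=x-3\langle x,e_k\rangle e_k$. Each $S_k$ is a $\frac13$-strict pseudo-contraction, and $T_k=S_k'$ changes the sign of the $k$-th coordinate. The only common fixed point is $0$. With $t_k\equiv\frac12$ in (2), we have
$$\lim_nT_n\cdots T_1x=-x,\qquad We_k=(1-2^{1-k})e_k,\qquad Vx=\tfrac9{25}x .$$

**Proof:** The first formula is clear. On the $k$-th coordinate, $U_{n,k+1}$ acts as $1$ and $U_{n,k}$ as $1-2t_k$. Each further level $j<k$ multiplies the deviation from $1$ by $t_j$, which gives the second formula.

In (8), all vector components have $k$-th coordinate $\langle x,e_k\rangle$ until $T_k$ is applied. Indeed, $T_1,\dots,T_{k-1}$ do not change this coordinate, and the projections move components only along segments joining them. Hence $T_kw_{k-1}-w_{k-1}=-2\langle x,e_k\rangle e_k$, and (9) gives $Vx=x-\frac{16}{25}x$. ∎

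Table 1 follows from these formulas.

TABLE 1. Iterations needed to bring $e_k$ within $10^{-3}$ of the solution

| $k$ | product | $W$ | $V$ |
|---|---|---|---|
| 5 | never | 108 | 7 |
| 10 | never | 3534 | 7 |
| 20 | never | about $3.6\times10^6$ | 7 |

In this example the count for $W$ roughly doubles when a constraint moves one place down the list. The count for $V$ does not depend on its place.

## References:

[1] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, 6, 2005, pp. 117–136.

[2] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, 20, 1967, pp. 197–228.

[3] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.*, 5, 2001, pp. 387–404.

[4] H. He, S. Liu, Y. J. Cho, An explicit method for systems of equilibrium problems and fixed points of infinite family of nonexpansive mappings, *J. Comput. Appl. Math.*, 235, 2011, pp. 4128–4139.

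[5] P. Duan, J. Zhao, A general iterative algorithm for system of equilibrium problems and infinitely many strict pseudo-contractions.

[6] A. Cegielski, R. Zalas, Properties of a class of approximately shrinking operators and their applications, *Fixed Point Theory*, 15, 2014, pp. 399–426.

[7] A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, arXiv:1710.00534.

[8] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[9] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[10] Y. Censor, A. Nisenbaum, S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201.

[11] H. Zarrabi-Zadeh, T. M. Chan, A simple streaming algorithm for minimum enclosing balls, *Proc. 18th Canadian Conference on Computational Geometry*, 2006.

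[12] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations*, 26, 1977, pp. 347–374.

[13] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme, A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.*, 23, 2013, pp. 1494–1505.

[14] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, 75, 2012, pp. 742–750.

[15] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, 2014, Article 17.

[16] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, 63, 1994, pp. 123–145.

[17] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, *Studies in Computational Mathematics*, 8, 2001, pp. 473–504.

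[18] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[19] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, 15, 2021, pp. 405–418.

[20] B. S. Kashin, A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.
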